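\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Universal Collapsed Networks for Sensor Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collapsed network is a finite weighted point set that replaces an
environment when sensor positions are optimized. This paper asks how many
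points are needed to preserve the multi-center function of a probability
density, within an additive error $\eps$, for all placements of $m$ sensors and
all non-increasing performance functions with values in $[0,1]$. These
functions may have jumps and may differ from sensor to sensor.

For Euclidean distance in the plane the answer is $m\eps^{-4/3}$, up to one
logarithmic factor, however complex the network is. A randomized algorithm
finds such a set from samples of the density in time polynomial in $m$ and
$1/\eps$. For path distance in a planar network, or among polygonal obstacles,
we prove that $m\eps^{-3/2}$ points suffice, up to logarithmic factors.

We then characterize the sensor models in which such savings over random
sampling are possible. For sensing regions of finite VC-dimension, a bound
$m^{1+o(1)}\eps^{-2+c}$ with $c>0$ holds if and only if, among any $N$ regions,
only $N^{1+o(1)}$ pairs share a point lying in no third region. The condition
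holds for networks excluding a fixed minor and for planar sensing cones of
fixed aperture. It fails for balls in $\R^3$.
\end{abstract}

\section{Introduction}

Suppose that a few hundred detectors must be placed on the roads of a region
whose map has millions of segments. Or suppose that the operator of a terminal
wants to compare several types of camera, with different ranges, before buying
any. In both cases an optimization algorithm will evaluate a coverage integral
many times, while the positions and the characteristics of the sensors change.

One would like to replace the environment, once and for all, by a short list of
weighted points. The length of this list should depend on the number of sensors
and on the required accuracy, and not on the amount of detail in the map.

\subsection{Coresets and Locational Optimization}

For the $m$-median and $m$-means problems such lists are called coresets
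(\cite{HM04}). They preserve one prescribed objective within a relative error
$\eps$. Small Euclidean dimensions are studied in \cite{HHHW23}. For the median
problem on planar graphs, about $m\eps^{-2}$ points are shown to suffice in
\cite{CDRSS25}.

Coverage control works with a larger class of objectives. In the framework of
\cite{CMB05} the quality of sensing is a non-increasing function of the
distance, and a limited range appears as a jump of this function. To preserve
all these objectives one must preserve the mass of every union of $m$ disks.
This requirement is additive, and it is not comparable with the relative one
above. Approximations of unions are used, for instance, in the maximum coverage
algorithms of \cite{JLWZZ}. By the theorem of Vapnik and Chervonenkis
(\cite{VC71}), a random sample of about $m\eps^{-2}$ points is enough.

\subsection{Discrepancy and Sparse Arrangements}

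For a single disk, sampling is not optimal. Any $n$ points in the plane can be
paired so that each disk separates $O(\sqrt n)$ pairs (\cite{CW89}). Keeping one
point of each pair, and repeating, gives an approximation with about
$\eps^{-4/3}$ points (\cite{MWW93}). This exponent is sharp by the work of Beck
and of Montgomery (see \cite{Mat99,Mon94}). A union of $m$ disks separates
$O(m\sqrt n)$ pairs of the same matching, which leads to about $(m/\eps)^{4/3}$
points. Thus the better dependence on $\eps$ comes with a worse dependence on
$m$. To our knowledge, the smaller of $m\eps^{-2}$ and $(m/\eps)^{4/3}$ is the
best bound available in the literature, up to logarithms. For balls in planar
graphs, which have VC-dimension at most four (\cite{BT15}), the same reasoning
gives $(m/\eps)^{8/5}$.

A separate line of work exploits the fact that the boundary of a union of disks
has linear complexity (\cite{KLPS86,CS89}). Sparsity of this kind improves
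algorithms for maximum coverage (\cite{BCM26}) and for domination in planar
graphs (\cite{BC26}). It also controls Voronoi diagrams of colored sites
(\cite{BOP25}), which are the closest precedent for the count in subsection
\ref{sec:path}. A related count of distance patterns in planar graphs is given
in \cite{FMW26}.

\subsection{Collapsed Networks and Paper Contributions}

Greco, Gaeta and Piccoli (\cite{GGP10}) introduced the collapsed network to
speed up deployment in network-like environments. They cut every edge into
short pieces and keep the barycenters, so the number of points grows with the
total length of the network. No error bound is given. Their procedure changes
the sensing radius while the collapsed network stays fixed, and their model
allows jumps in the performance function. It therefore calls for one collapsed
network that is accurate for all performance functions at once.

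We determine how small such an object can be. Below, the density has total mass
one, performance values lie in $[0,1]$, the error $\eps$ is additive, and
$\Lambda=\log(2m/\eps)$.

\begin{description}
\item[i)] For Euclidean distance in the plane, which is the model of
\cite{GGP10}, $O(m\eps^{-4/3}\Lambda)$ points suffice, and a randomized
algorithm finds them in expected polynomial time (Theorem~\ref{th:euclid}). For
small $\eps$, some networks need $\Omega(m\eps^{-4/3})$ points
(Theorem~\ref{th:lower}).

\item[ii)] For path distance in a planar network, or in a polygonal domain with
holes, $O(m\eps^{-3/2}\Lambda^{3/2})$ points suffice (Theorem~\ref{th:path}).
Our lower bound for networks is again $\Omega(m\eps^{-4/3})$, so here the
exponent of $\eps$ is not settled.

\item[iii)] For any family of sensing regions of finite VC-dimension, a size
almost linear in $m$ and polynomially below $\eps^{-2}$ is attainable exactly
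when certain overlap graphs of the regions have almost linear size
(Theorem~\ref{th:dichotomy}).
\end{description}

The upper bounds in ii) and iii) are existence results.

The thinning scheme is that of \cite{MWW93}. The new point is to treat the set
covered by a whole team as a single object. We prove that $t$ teams divide the
environment into a number of classes that is polynomial in $t$ but essentially
\emph{linear} in $m$. The algorithm needs a second idea, because there are
exponentially many teams. We replace them by a polytope of polynomial size on
which the same estimate holds.

Section \ref{sec:prelim} formulates the problem and sets up the thinning
scheme. Section \ref{sec:planar} treats planar networks, first with Euclidean
distance, then with path distance, and ends with the lower bound. Section
\ref{sec:general} proves the characterization, and section \ref{sec:cases}
applies it to three sensor models. Open questions are collected in section
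\ref{sec:conclusions}.

\section{Preliminaries and Problem Formulation\label{sec:prelim}}

The environment is a set $E$ with a probability measure $\mu$. For a network
$\cN\subset\R^2$ with density $\phi$, the measure $\mu$ is $\phi$ times arc
length.

\begin{definition}
A sensor model is a family $\cR$ of measurable subsets of $E$, called regions.
A sensor is a function $s:E\rightarrow[0,1]$ such that each set
$\{s>\lambda\}$, $0<\lambda<1$, is a region or is empty. The multi-center
function of $m$ sensors is
\[
\cH_\mu(s_1,\ldots,s_m)=\int_E\max_{i}s_i(q)\,d\mu(q).
\]
A covered set is a union of at most $m$ regions.
\end{definition}

The main example is $s_i(q)=f_i(\dist(q,p_i))$ with $f_i$ non-increasing. The
regions are then the open and closed balls of all radii in $[0,\infty]$.

\begin{definition}
A collapsed network is a nonnegative measure $\nu$ on $E$ with finite support.
Its size is the number of points in the support. It is $(m,\eps)$-faithful to
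$\mu$ if $|\cH_\mu-\cH_\nu|\leq\eps$ for every choice of $m$ sensors. We write
$n_{\cR}(m,\eps)$ for the least size that suffices for every $\mu$.
\end{definition}

\begin{remark}
Since $\cH_\mu=\int_0^1\mu\left(\bigcup_i\{s_i>\lambda\}\right)d\lambda$, and
indicators of regions are sensors, $\nu$ is faithful if and only if
\begin{equation}
|\mu(U)-\nu(U)|\leq\eps\quad\text{for every covered set }U. \label{eq:faithful}
\end{equation}
In that case a deployment that is optimal for $\nu$ is within $2\eps$ of optimal
for $\mu$, under any constraints on positions and ranges.
\end{remark}

The \emph{classes} of a finite family of sets are the classes of points of $E$
that belong to exactly the same members.

\begin{assumption}
\label{ass:vc}There is an integer $d\geq1$ such that the regions cut out at most
$(N+1)^d$ subsets of any $N$ points, and any $N$ regions have at most $(N+1)^d$
classes.
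\end{assumption}

This is equivalent to finite VC-dimension (see \cite{Mat99}), and it is in force
throughout. Implied constants may depend on $d$. We always take
$0<\eps\leq1/2$ and $\Lambda=\log(2m/\eps)$.

Covered sets cut out at most $(N+2)^{dm}$ subsets of $N$ points. By \cite{VC71}
there is therefore a power of two $n_0$, polynomial in $m/\eps$, such that the
empirical measure of $n_0$ independent samples satisfies (\ref{eq:faithful})
with error $\eps/2$, with probability at least $9/10$. We consider only measures
that meet the usual measurability condition of this theorem. They include all
finitely supported measures, and all Borel measures in our geometric examples.
Finite point sets may contain repetitions.

\begin{definition}
A set separates a pair of points if it contains exactly one of them. A
fractional matching on a finite set $Y$ gives weights $\pi_e\geq0$ to the pairs
of $Y$, with $\sum_{e\ni u}\pi_e\leq1$ for each $u\in Y$. The set $Y$ is
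$K$-matchable if it has a fractional matching of total weight at least $|Y|/8$
such that every covered set separates pairs of total weight at most $K$.
\end{definition}

The next theorem is the halving argument of \cite{MWW93}, combined with the
rounding of fractional matchings as in \cite{HP09}. We include the proof to
track the dependence on $m$.

\begin{theorem}
\label{th:thin}Fix $\gamma\in[1/2,1)$. Suppose that every set of $N$ points,
$2\leq N\leq n_0$, is $AN^\gamma$-matchable. Then $\mu$ has an
$(m,\eps)$-faithful collapsed network, with equal weights, of size
\[
O\left((Am\Lambda\eps^{-2})^{1/(2-\gamma)}+m\Lambda\eps^{-1}\right).
\]
If the fractional matchings can be computed in polynomial time, it can be
selected from $n_0$ samples of $\mu$ in expected polynomial time, with success
probability at least $2/3$.
\end{theorem}

\begin{proof}
Let $X$ consist of $n\leq n_0$ points, with $n$ even. We build a perfect matching
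of $X$ in rounds. Suppose that $N$ points are still unmatched, and take their
fractional matching $\pi$. Mark each pair $e$ independently with probability
$\pi_e/4$, and keep the marked pairs that touch no other marked pair. A marked
pair is kept with probability at least $1/2$, so the expected number of kept
pairs is at least $N/64$. As this number never exceeds $N/2$, it is at least
$N/128$ with probability at least $1/64$. Redo the round until this happens.

Fix a covered set $U$, and let $Z$ be the number of pairs kept in this round
that $U$ separates. Given the earlier rounds,
\[
\mathbb{E}\,2^Z\leq64\prod_{e\text{ separated by }U}(1+\pi_e/4)
\leq64\exp(AN^\gamma).
\]
The values of $N$ decrease geometrically, and there are $O(\Lambda)$ rounds.
Multiply these estimates, apply Markov's inequality, and take a union bound over
the $e^{O(m\Lambda)}$ sets $U\cap X$. Except with probability $e^{-C\Lambda}$,
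for any prescribed constant $C$, every covered set separates at most
\[
K=O(An^\gamma+m\Lambda)
\]
pairs of the perfect matching.

Now keep one random point from each pair. The proportion of points lying in $U$
changes by $1/n$ times a sum of at most $K$ independent signs. By Hoeffding's
inequality and the same union bound, all these changes are
$O(\sqrt{Km\Lambda}/n)$, except with probability $e^{-C\Lambda}$.

Start from the sample of size $n_0$ and halve repeatedly. The error bounds grow
geometrically, so their sum is of the order of the last one. This sum is at most
$\eps/2$ as long as $n$ exceeds a large constant times the stated size. There
are $O(\Lambda)$ halvings, so the total failure probability is below $1/3$.
\end{proof}

\begin{theorem}
\label{th:classes}Fix $D\geq2$ and let $M\geq m$. If, for every $t\geq1$, any $t$
covered sets have at most $Mt^D$ classes, then
\[
n_{\cR}(m,\eps)=O\left(m\,(M/m)^{1/(D+1)}(\Lambda/\eps)^{2D/(D+1)}\right).
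\]
\end{theorem}

\begin{proof}
Let $Y$ have $N\geq2M$ points and put $t=\lfloor(N/2M)^{1/D}\rfloor$. Take any
probability distribution on the finitely many sets $U\cap Y$ and draw $t$ of
them. With positive probability, the draw separates every pair whose separation
probability exceeds $3\log N/t$. The draw has at most $N/2$ classes. Pairing
points inside classes gives at least $N/4$ disjoint pairs, each with separation
probability at most $3\log N/t$.

This holds for every distribution. By the minimax theorem, some average of
matchings with at least $N/4$ pairs shows that $Y$ is
$O(M^{1/D}N^{1-1/D}\log N)$-matchable. For $N<2M$ any maximal matching gives the
same bound. Apply Theorem~\ref{th:thin} with $\gamma=1-1/D$ and
$A=O(M^{1/D}\Lambda)$.
\end{proof}

\section{Collapse of a Planar Network\label{sec:planar}}

\subsection{Distance Measured in $\R^2$}

Here the regions are disks. Their centers are arbitrary, so the result covers
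both sensors moving in the plane and sensors confined to the network. Running
times assume exact arithmetic on the coordinates of the samples.

\begin{theorem}
\label{th:euclid}For disks, every Borel probability measure $\mu$ on $\R^2$ has an
$(m,\eps)$-faithful collapsed network consisting of $O(m\eps^{-4/3}\Lambda)$
equally weighted points of its support. Given samples of $\mu$, a randomized
algorithm finds one with probability at least $2/3$, in expected time polynomial
in $m$ and $1/\eps$.
\end{theorem}

\begin{proof}
We show that any set $Y$ of $N$ points is $O(\sqrt{mN})$-matchable and that the
matching can be computed in polynomial time. Theorem~\ref{th:thin}, with
$\gamma=1/2$ and $A=O(\sqrt m)$, then gives the result. We may assume that $N/m$
exceeds a large constant, since otherwise any maximal matching works.

\emph{Step 1: covered sets as collections of triangles.} Choose polynomially
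many distinct closed disks that realize all subsets of $Y$ cut out by disks,
with no point of $Y$ on their boundary circles. It is enough to consider unions
of these disks. Let $Q$ be a square containing them all.

Write $\hat q=(q,\|q\|^2)\in\R^3$. Each disk has the form
$\{q:\|q\|^2\leq\ell(q)\}$ with $\ell$ affine, and we call the graph of $\ell$
its plane. A covered set has the form
\[
U=\{q:\|q\|^2\leq F(q)\},\qquad F=\max(\ell_1,\ldots,\ell_m).
\]
The graph of $F$ over $Q$ is a convex polyhedral surface with at most $m$ faces.
Triangulating each face by diagonals gives at most $c_0m$ triangles, for an
absolute constant $c_0$. Each corner is the intersection of three planes, chosen
among the planes of the disks and the vertical planes over the sides of $Q$.
Hence all these triangles, for all $U$, belong to one computable family $\cT$ of
polynomial size, each member of which lies in the plane of a disk. Let
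$x^U\in\{0,1\}^{\cT}$ indicate the triangles of $U$.

\emph{Step 2: a polytope containing all covered sets.} Say that a line
\emph{pierces} a triangle if it meets its relative interior in exactly one
point. A line pierces at most two triangles of a given $U$. Indeed, the function
$(q,z)\mapsto F(q)-z$ is convex along the line and changes sign at each piercing
point.

Say that $T,T'\in\cT$ \emph{cross} if they are not coplanar and their relative
interiors meet. Fix a short generic vector $w\in\R^3$, for example
$(\eta,\eta^2,\eta^3)$ with $\eta$ treated as an infinitesimal. If $T$ and $T'$
cross, so do $T+w$ and $T'$. Moreover, the edges of $T+w$ miss the edges of
$T'$, and no corner of either lies in the plane of the other. So an endpoint of
the segment $(T+w)\cap T'$ lies on an edge of one triangle and in the relative
interior of the other, and the line of that edge pierces the other triangle.

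Give each $T\in\cT$ six \emph{test lines}, namely the lines of its edges
translated by $\pm w$. We have shown that, in a crossing pair, one triangle is
pierced by a test line of the other. Define
\[
\cK=\Big\{x\in\R_+^{\cT}:\ \sum_Tx_T\leq c_0m,\quad
\sum_{T\text{ pierced by }L}x_T\leq2\ \text{ for every test line }L\Big\}.
\]
Every $x^U$ lies in $\cK$, and every $x\in\cK$ satisfies
\begin{equation}
\sum_{\{T,T'\}\text{ crossing}}x_Tx_{T'}\leq\sum_Tx_T\cdot6\cdot2\leq12c_0m.
\label{eq:cross}
\end{equation}

\emph{Step 3: trapezoids.} The set $\alpha_T=\{q:\hat q\in T\}$ consists of
$O(1)$ arcs or points of a circle. Call a point of $\alpha_T$ \emph{special} if
it lifts to the boundary of $T$ or if the circle has a vertical tangent there.
There are $O(1)$ special points. If $\alpha_T$ and $\alpha_{T'}$ lie on
different circles, they share at most two points. Such a point is special for
one of them unless $T$ and $T'$ cross.

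For a subfamily of $\cT$, form the vertical decomposition of its sets
$\alpha_T$. That is, from each special point, and from each intersection of arcs
of different circles, draw a vertical wall up and down to the next arc. We
choose the vertical direction so that no point of $Y$ can lie on a wall. The open
cells are called trapezoids. Their number is at most a constant times one plus
the number of triangles plus the number of crossing pairs in the subfamily.

A trapezoid is determined by at most six triangles: one for its top, one for its
bottom and two for each side. Removing any other triangle leaves it unchanged. In
particular, only polynomially many trapezoids can occur. For each of them put
\[
L_\sigma(x)=\sum_{T:\ \alpha_T\cap\sigma\neq\emptyset}x_T.
\]
If $U$ separates two points of $Y$ in $\sigma$, then $F(q)-\|q\|^2$ vanishes at
some $q\in\sigma$, because $\sigma$ is connected. This point lies in
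$U\subset Q$, so $\hat q$ lies in a triangle of $U$. Therefore
\begin{equation}
L_\sigma(x^U)\geq1\quad\text{whenever $U$ separates two points of $Y$ in $\sigma$.}
\label{eq:detect}
\end{equation}

\emph{Step 4: a matching for one $x\in\cK$.} For $t\geq1$, form a random
subfamily by taking each $T$ a Poisson number of times with mean $tx_T$,
independently. By (\ref{eq:cross}), the expected number of trapezoids is at most
$c_1mt^2$, for an absolute constant $c_1$. Choose $t=\sqrt{N/(16c_1m)}$. Then,
with probability at least $3/4$, there are at most $N/4$ trapezoids.

Let $\sigma(u)$ be the trapezoid containing $u\in Y$. Adding a triangle $T$ with
$\alpha_T\cap\sigma(u)\neq\emptyset$ changes $\sigma(u)$. A Poisson variable $Z$
with mean $a$ satisfies $a\,\mathbb{E}\,\varphi(Z)=\mathbb{E}\,Z\varphi(Z-1)$.
Applying this to each $T$ gives
\[
t\,\mathbb{E}\,L_{\sigma(u)}(x)\leq
\mathbb{E}\,\#\{\text{sampled copies whose removal changes }\sigma(u)\}\leq6.
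\]
So the expected number of points $u$ with $L_{\sigma(u)}(x)>48/t$ is at most
$N/8$, and with probability at least $3/4$ there are at most $N/2$ of them.

Take an outcome in which both events occur, and pair the remaining points inside
their trapezoids. We obtain at least $N/8$ disjoint pairs, each lying in a
trapezoid $\sigma$ with $L_\sigma(x)=O(\sqrt{m/N})$.

\emph{Step 5: one fractional matching for all $x$.} Introduce a variable
$\pi_{e,\sigma}\geq0$ for each possible trapezoid $\sigma$ and each pair $e$ of
points of $Y$ in $\sigma$. Let $\Pi$ be the polytope on which
$\pi_e=\sum_\sigma\pi_{e,\sigma}$ is a fractional matching of total weight at
least $N/8$. By the minimax theorem and Step 4,
\[
\min_{\pi\in\Pi}\max_{x\in\cK}\sum_{e,\sigma}\pi_{e,\sigma}L_\sigma(x)
=\max_{x\in\cK}\min_{\pi\in\Pi}\sum_{e,\sigma}\pi_{e,\sigma}L_\sigma(x)
=O(\sqrt{mN}).
\]
By (\ref{eq:detect}), a minimizer on the left is the required fractional
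matching. Replacing the inner maximum by its dual turns the left side into a
linear program of polynomial size with small integer coefficients.
\end{proof}

\subsection{Distance Measured along the Network\label{sec:path}}

When walls block the signal, the relevant distance is the length of a shortest
path.

\begin{definition}
A metric space is planar if each of its finite subsets embeds isometrically in
a finite connected planar graph with positive edge lengths.
\end{definition}

A connected planar network with path distance is planar in this sense. So is a
connected polygonal domain with holes: draw a shortest path between every two of
the given points and make the intersections into vertices. Balls in planar
metric spaces satisfy Assumption~\ref{ass:vc}, because balls in graphs with no
$K_h$ minor have VC-dimension at most $h-1$ (\cite{BT15}; edge lengths are
handled by rational approximation and subdivision).

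\begin{theorem}
\label{th:path}For the balls of a planar metric space, any $t$ covered sets have
at most $3mt^3$ classes. Consequently
$n_{\cR}(m,\eps)=O(m\eps^{-3/2}\Lambda^{3/2})$.
\end{theorem}

\begin{proof}
Let $U_1,\ldots,U_t$ be covered sets, which we may assume nonempty. Choose one
point in each class. Embed these points and the centers of all the balls as
vertices of a connected plane graph $G$.

On each face of $G$, glue a flat cylinder along the boundary walk. Give it height
greater than the total length of $G$, and close it with a flat triangle. The
result is a polyhedral surface $\Sigma$ homeomorphic to the sphere. Distances
between points of $G$ are unchanged: a path that reaches a cap is too long, and
any other path projects to $G$ without increasing its length. On a polyhedral
surface the distance from a point is a semialgebraic function, and shortest
paths are locally straight away from the vertices (\cite{MMP87}).

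For a ball $B$ with center $p_B$ and radius $r_B$, put
$h_B=\dist(p_B,\cdot)-r_B$ on $\Sigma$. Adjust the radii, without changing which
chosen points lie in which balls, so that no $h_B$ vanishes at a chosen point
and no two of these functions agree at a vertex of $\Sigma$. Let $g_i$ be the
minimum of $h_B$ over the balls of $U_i$, and let $Z_i\subset\Sigma\times\R$ be
its graph. A chosen point $v$ lies in $U_i$ exactly when $g_i(v)<0$. Hence the
points $(v,0)$ lie in different components of the complement of
$Z=\bigcup_iZ_i$.

The space $\Sigma\times\R$ is a $3$-sphere with two points removed. By Alexander
duality the complement of $Z$ has $1+b_2(Z)$ components, where $b_j$ denotes a
Betti number. The Mayer--Vietoris inequality for compact semialgebraic sets
(\cite[Chapter 7]{BPR06}) states that
\begin{equation}
b_2(Z)\leq\sum_ib_2(Z_i)+\sum_{i<j}b_1(Z_i\cap Z_j)
+\sum_{i<j<k}b_0(Z_i\cap Z_j\cap Z_k). \label{eq:mv}
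\end{equation}
Each $Z_i$ is a sphere, so $b_2(Z_i)=1$.

The set $Z_i\cap Z_j$ is homeomorphic to $\{g_i=g_j\}\subset\Sigma$. Suppose that
$g_i(x)=h_B(x)<g_j(x)$, where $B$ is a ball of $U_i$. Along a shortest path from
$x$ to $p_B$, the function $h_B$ decreases at unit speed, while $g_j$ is
$1$-Lipschitz. So $g_i<g_j$ on the whole path. It follows that each component of
$\{g_i\neq g_j\}$ contains one of at most $2m$ centers. Alexander duality on
$\Sigma$ gives $b_1(Z_i\cap Z_j)\leq2m$.

It remains to count the points $x$ with $g_i(x)=g_j(x)=g_k(x)$. Consider only the
at most $3m$ balls of these three sets. Let the \emph{cell} of $B$ be the set
where $h_B$ is strictly smaller than all the other functions. At $x$, at least
three balls attain the minimum. Let $B$ be one of them. We claim that a shortest
path from $p_B$ to $x$ lies in the cell of $B$, apart from $x$.

Otherwise $h_{B'}(y)\leq h_B(y)$ for some $B'\neq B$ and some $y\neq x$ on the
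path. Since $h_{B'}(x)\geq h_B(x)$, equality holds, and a shortest path from
$p_{B'}$ to $y$, continued along our path to $x$, is again shortest. The two
paths then share a final portion of positive length, on which $h_B=h_{B'}$. The
maximal such portion begins at a center or at a point where the paths branch.
Either is a vertex of $\Sigma$, which contradicts the choice of the radii. This
proves the claim.

Take any $V$ such points $x$ and draw three such paths to each. Contract the part
of the drawing that lies inside each cell, leaving a short final piece of each
path. This gives a simple bipartite planar graph with $3V$ edges and at most
$V+3m$ vertices. So $3V\leq2(V+3m)$, that is, $V\leq6m$.

By (\ref{eq:mv}), the number of classes is at most
\[
1+t+2m\binom t2+6m\binom t3\leq3mt^3.
\]
Theorem~\ref{th:classes}, with $D=3$ and $M=3m$, completes the proof.
\end{proof}

\subsection{A Lower Bound}

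The next result shows that Theorem~\ref{th:euclid} is optimal up to the factor
$\Lambda$. It uses only identical sensors of limited range placed on the network.

\begin{theorem}
\label{th:lower}There are constants $c,\eps_0>0$ such that, for every $m\geq1$ and
$\eps\leq\eps_0$, there is a connected planar straight-line network with a
bounded density for which every $(m,\eps)$-faithful collapsed network has size
at least $cm\eps^{-4/3}$. This holds for Euclidean distance and for path
distance. It holds even if faithfulness is required only for sensors on the
network with a common performance function $1_{[0,R)}$, where $R$ takes six
values.
\end{theorem}

\begin{proof}
Let $\mu_0$ be the uniform probability measure on $m$ unit squares whose centers
are at least $40$ apart. Let $\nu$ be a nonnegative measure on $n$ points, and
put $n'=\max(1,2n/m)$. For at least $m/2$ of the squares, at most $n'$ of these
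points lie within distance $10$ of the center.

Fix such a square and let $\nu'$ be the restriction of $\nu$ to those points.
Apply Theorem~\ref{th:fourier} in the appendix to $m\nu'$. It gives a disk $B$,
with one of three fixed radii at most $2$, such that
\[
|\mu_0(B)-\nu'(B)|\geq c'(n')^{-3/4}/m.
\]
The disk lies within distance $14$ of the center. The inequality remains true
with $\nu$ in place of $\nu'$. Indeed, if $B$ meets the square then
$\nu(B)=\nu'(B)$, and otherwise $\mu_0(B)=0$ and $\nu(B)\geq\nu'(B)$.

Disks belonging to different squares are disjoint. At least $m/12$ of them have
the same radius $r$ and errors of the same sign. Their union $U$ satisfies
\begin{equation}
|\mu_0(U)-\nu(U)|\geq c'(n')^{-3/4}/12. \label{eq:lowerU}
\end{equation}

We now pass to a network. Take a fine square grid covering all points within
distance $20$ of the squares. Join every two grid points by a segment, and split
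the segments at their intersections. Let $\mu$ spread the $\mu_0$-mass of each
grid square uniformly over its boundary. Given $\eta>0$, a fine enough grid has
three properties: mass moves by at most $\eta$; every point of the gridded area
is within $\eta$ of the network; and path distance exceeds Euclidean distance by
at most $\eta$.

Suppose that $\nu$ is faithful to $\mu$, for either distance. Move each center of
$U$ by at most $\eta$ onto the network, and let $U^\pm$ be the sets covered from
the new centers with range $r\pm3\eta$. Then $\nu(U^-)\leq\nu(U)\leq\nu(U^+)$.
Also $\mu(U^\pm)=\mu_0(U)+O(\eta)$, because $\mu_0$ has density at most $1/m$ and
the difference is confined to $m$ annuli of width $O(\eta)$. With $\eta$ a small
multiple of $\eps$, we get $|\mu_0(U)-\nu(U)|\leq2\eps$. By (\ref{eq:lowerU}),
$n'=\Omega(\eps^{-4/3})$. For small $\eps$ this forces $n'=2n/m$, and the result
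follows.
\end{proof}

\section{Collapse for General Sensor Models\label{sec:general}}

Both upper bounds above use planarity. We now identify the property that makes
an improvement over sampling possible in an arbitrary sensor model.

\begin{definition}
The overlap graph of a finite list of regions has the regions as vertices. Two
of them are adjacent if some point lies in both and in no other region of the
list. Let $\kappa(N)$ be the least number $\kappa\geq1$ such that the overlap
graph of any $N'\leq N$ regions has at most $\kappa N'$ edges.
\end{definition}

This is the depth-two case of shallow-cell complexity (see \cite{BCM26,BC26}).
The \emph{depth} of a point in a list is the number of regions containing it.

\begin{remark}
\label{rem:cs}For $k\geq2$, at most $ek\kappa(N)N'$ pairs among $N'\leq N$ regions
share a point of depth at most $k$. This is the argument of Clarkson and Shor
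(\cite{CS89}). Keep each region with probability $1/k$. Each such pair becomes
an edge of the overlap graph with probability at least $1/(ek^2)$, while the
expected number of edges is at most $\kappa(N)N'/k$.
\end{remark}

\begin{theorem}
\label{th:general}Under Assumption~\ref{ass:vc}, any $t$ covered sets have
\[
O\left(m\,(\kappa(2m)\log^3(2m))^d\,t^{d+1}\right)
\]
classes. Consequently
\[
n_{\cR}(m,\eps)=O\left(m\,\kappa(2m)\,\Lambda^5\,\eps^{-2+2/(d+2)}\right).
\]
\end{theorem}

\begin{proof}
Let $U_i$ be the union of a list $\cS_i$ of at most $m$ regions,
$i=1,\ldots,t$. We regard the lists as disjoint and say that the members of
$\cS_i$ have color $i$. Put $L=d\log(m+1)+1$ and $J=1+\lfloor\log_2m\rfloor$.

We first choose sublists $\cS_i^0,\ldots,\cS_i^{J-1}$ of $\cS_i$ such that every
point of $U_i$ has depth between $1$ and $6L$ in at least one of them. To form
$\cS_i^j$, keep each region independently with probability $\min(1,L/2^j)$.
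Consider a point whose depth in $\cS_i$ lies in $[2^j,2^{j+1})$. If
$2^j\leq L$, its depth in $\cS_i^j$ is as required. Otherwise this depth is
binomial with mean in $[L,2L)$, and it falls outside $[1,6L]$ with probability at
most $2e^{-L}$. The list $\cS_i$ has at most $(m+1)^d$ classes and
$2(m+1)^de^{-L}<1$, so a suitable choice exists.

For each point $v$ and each $i$ with $v\in U_i$, fix such a sublist and a region
in it that contains $v$. Call this region the \emph{witness} of $v$ in color $i$.
Let $\Gamma$ be the graph on the at most $mt$ regions in which two regions are
adjacent if they are witnesses of a common point.

Let $W$ be any set of vertices of $\Gamma$, and let $W_i$ be its part of color
$i$. Consider an edge between $W_i$ and $W_{i'}$. For some $j$ and $j'$, its ends
belong to the list $W\cap(\cS_i^j\cup\cS_{i'}^{j'})$ and share a point of depth
at most $12L$ in this list. By Remark~\ref{rem:cs}, the number of such edges is
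at most
\[
12eLJ^2\kappa(2m)\,(|W_i|+|W_{i'}|).
\]
Summing over pairs of colors, we see that every induced subgraph of $\Gamma$ has
a vertex of degree at most $\Delta=O(t\,\kappa(2m)\log^3(2m))$. Hence the
vertices can be ordered so that each has at most $\Delta$ earlier neighbors. Let
$W(S)$ consist of the region $S$ and its earlier neighbors.

Take a point $v$ in some $U_i$, and let $S$ be its last witness in this order.
The witnesses of $v$ form a clique, so they all belong to $W(S)$. Therefore, for
every color $i$,
\[
v\in U_i\iff v\text{ lies in a member of }W(S)\text{ of color }i.
\]
So the class of $v$ with respect to $U_1,\ldots,U_t$ is determined by $S$ and by
the class of $v$ with respect to $W(S)$. The number of classes is thus at most
$1+mt(\Delta+2)^d$, which is the first assertion. The second follows from
Theorem~\ref{th:classes} with $D=d+1$.
\end{proof}

In the other direction, a dense overlap graph lets covered sets measure the cuts
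of a graph. The argument below is of the kind used in lower bounds for cut
sketches (\cite{ACKQWZ16}).

\begin{theorem}
\label{th:dense}Under Assumption~\ref{ass:vc}, suppose that $\kappa(N)$ exceeds a
sufficiently large absolute constant. Then there are $m\in[\kappa(N)/4,N]$ and
$\eps\leq\kappa(N)^{-1/2}$ such that
\[
n_{\cR}(m,\eps)=\Omega\left(\frac{m}{\eps^2\log m}\right).
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(N)$ and take an overlap graph that attains this ratio of
edges to vertices. It has a bipartite subgraph of minimum degree at least
$\kappa/2$. Let $A$ and $B$ be its sides, with $|A|\geq|B|$, and put
$m=|A|+|B|$. Let $\Delta$ be the largest even integer not exceeding $\kappa/2$,
and keep exactly $\Delta$ edges at each vertex of $A$. This leaves
$T=\Delta|A|$ edges, with $\Delta m/2\leq T\leq m^2$. Identify each edge with a
point that lies in its two ends and in no other of the $m$ regions. Put
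$\eps=1/(50\sqrt\Delta)$.

A greedy choice gives at least $2^{T/10}$ sets $F$ of $T/2$ edges, any two of
which differ in at least $T/4$ edges. Let $\mu_F$ be uniform on $F$. For two such
sets put $x=1_F-1_{F'}$, and let $n_a\leq\Delta$ be the number of nonzero entries
of $x$ at $a\in A$. For a uniformly random $B'\subseteq B$, Khintchine's
inequality gives
\[
\mathbb{E}\Big|\sum_{b\in B'}x_{ab}\Big|\geq\frac{\sqrt{n_a}}{2\sqrt2}
\geq\frac{n_a}{3\sqrt\Delta}.
\]
Sum over $a$, fix a set $B'$ that attains at least the mean, and let $A'$ consist
of the vertices whose sums have the dominant sign. Then
\[
\Big|\sum_{a\in A',\,b\in B'}x_{ab}\Big|\geq\frac{T}{24\sqrt\Delta}.
\]
The union $U$ of the regions outside $A'\cup B'$ misses exactly the edges between
$A'$ and $B'$. Hence
\begin{equation}
|\mu_F(U)-\mu_{F'}(U)|\geq\frac1{12\sqrt\Delta}>4\eps. \label{eq:apart}
\end{equation}

Suppose that every $\mu_F$ has a faithful collapsed network of size at most $n$.
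We may assume $n\leq T$, as otherwise there is nothing to prove. Discard the
points that lie in none of the $m$ regions. Each remaining weight is at most $2$.
Record the class of each point with respect to the $m$ regions, and its weight
rounded down to a multiple of $\eps/n$. This record determines $\mu_F(U)$ within
$2\eps$ for every union $U$ of these regions. By (\ref{eq:apart}), different sets
$F$ have different records. Therefore
\[
\left((m+1)^d(2n/\eps+1)\right)^n\geq2^{T/10},
\]
and $n=\Omega(T/\log m)=\Omega(m\eps^{-2}/\log m)$.
\end{proof}

\begin{theorem}
\label{th:dichotomy}For a sensor model of finite VC-dimension, the following are
equivalent:

\begin{description}
\item[i)] $\kappa(N)=N^{o(1)}$;

\item[ii)] there are $c>0$ and a function $g(m)=m^{o(1)}$ such that
$n_{\cR}(m,\eps)\leq m\,g(m)\,\eps^{-2+c}$ for all $m\geq1$ and $0<\eps\leq1/2$.
\end{description}
\end{theorem}

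\begin{proof}
If i) holds, Theorem~\ref{th:general} gives ii) with $c=1/(d+2)$. If i) fails,
there is $a>0$ with $\kappa(N)\geq N^a$ for infinitely many $N$.
Theorem~\ref{th:dense} then provides arbitrarily large $m$, each with an $\eps$
satisfying $\eps^{-2}\geq m^a$, for which
$n_{\cR}(m,\eps)=\Omega(m\eps^{-2}/\log m)$. Assertion ii) would give
$g(m)=\Omega(m^{ac/2}/\log m)$ for these $m$, a contradiction.
\end{proof}

\section{Three case studies\label{sec:cases}}

\subsection{Networks with overpasses}

A network drawn with a bounded number of overpasses need not be planar, but it
excludes some fixed complete minor.

\begin{theorem}
For each $h\geq4$ there is $c_h>0$ such that, for path distance in any connected
network with no $K_h$ minor, $n_{\cR}(m,\eps)=O_h(m\Lambda^5\eps^{-2+c_h})$.
\end{theorem}

\begin{proof}
The VC-dimension is at most $h-1$, so by Theorem~\ref{th:general} it suffices to
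bound $\kappa$ in terms of $h$. We contract Voronoi cells, as is done for planar
graphs in \cite{BC26}.

Given $N$ balls, choose for each edge of their overlap graph a point that
certifies it. Subdivide the network so that these points and the centers $p_i$
are vertices. Put $h_i=\dist(p_i,\cdot)-r_i$. Adjust the radii so that these
functions are nonzero and distinct at every vertex, without changing which
vertices each ball contains. The cell of $i$ consists of the vertices where $h_i$
is smallest. A nonempty cell is connected and contains $p_i$.

Let $v$ certify the edge $\{i,j\}$. For a vertex $x$ on a shortest path from
$p_i$ to $v$, and for $l\notin\{i,j\}$,
\[
h_l(x)\geq h_l(v)-\dist(x,v)>h_i(v)-\dist(x,v)=h_i(x).
\]
So this path stays in the cells of $i$ and $j$, and the same holds for the path
from $p_j$. If both cells are nonempty, they are therefore adjacent. Edges of
this kind form a minor of the subdivided network, so there are $O_h(N)$ of them.
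If the cell of $i$ is empty, then $p_i$ lies in the cell of $j$, which determines
$j$. There are at most $N$ edges of this kind.
\end{proof}

\subsection{Sensing cones}

Sensors with a limited cone are proposed as a further subject in \cite{GGP10}. If
the performance inside the cone is non-increasing in the distance, the regions
are circular sectors.

\begin{theorem}
There is an absolute constant $c>0$ such that, for planar sectors with arbitrary
apexes, radii and orientations, and with apertures in a fixed interval
$[\theta,\pi]$, $\theta>0$,
\[
n_{\cR}(m,\eps)=O\left(m\,2^{O(\log^*m)}\Lambda^5\eps^{-2+c}\right).
\]
The implied constants depend on $\theta$.
\end{theorem}

\begin{proof}
Sectors are semialgebraic sets of bounded complexity, so Assumption~\ref{ass:vc}
holds. Those with aperture at least $\theta$ are locally fat. By \cite{ABES14},
the union of $N$ locally fat planar objects of bounded complexity has complexity
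$N2^{O(\log^*N)}$. By \cite{CS89}, the same bound holds for the number of faces
of depth at most two in their arrangement. Given an overlap graph, we can make
the sectors bounded and put them in general position while keeping a certifying
point for each edge. Distinct edges then give distinct faces of depth two. Thus
$\kappa(N)=2^{O(\log^*N)}$, and Theorem~\ref{th:general} applies.
\end{proof}

\subsection{Omnidirectional sensors in space}

\begin{theorem}
For balls of arbitrary radii in $\R^3$, there is no bound of the form
$n_{\cR}(m,\eps)\leq m^{1+o(1)}\eps^{-2+c}$ with $c>0$.
\end{theorem}

\begin{proof}
We use a classical configuration. Take $N$ closed unit balls with distinct
centers on the circle of radius $2$ about the origin in the plane $z=0$. Take $N$
further closed balls with distinct centers $(0,0,z_j)$ and radii
$(4+z_j^2)^{1/2}-1$. Each ball $B$ of the first family is externally tangent to
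each ball of the second, at distinct points. Hence each point of tangency lies in
only one ball of the second family. It also lies in the open half-plane that is
bounded by the $z$-axis and contains the center of $B$. So it is strictly farther
from the other centers of the first family than from the center of $B$, and it
lies in none of their balls. The overlap graph therefore contains $K_{N,N}$, and
Theorem~\ref{th:dichotomy} applies.
\end{proof}

\section{Conclusions and Future Works\label{sec:conclusions}}

For Euclidean sensing, any planar network can be replaced by about $m\eps^{-4/3}$
of its points without changing the value of any deployment of $m$ sensors by more
than $\eps$. The same points serve for every sensing radius and every
non-increasing performance function with values in $[0,1]$. They can be found in
randomized polynomial time, and in the worst case their number is optimal up to a
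logarithmic factor. For general models of finite VC-dimension, sparse overlap
graphs are exactly what is needed to improve polynomially on random sampling
while staying almost linear in $m$.

For path distance, the true exponent lies between $4/3$ and $3/2$ and is not
determined here. We also have no construction for that case whose running time
is polynomial in $m$. Finally, our guarantees concern values of the multi-center
function. It would be useful to know how many points are needed to preserve its
gradient as well.

\appendix

\section{Discrepancy of Disks with Three Radii}

The following is a weighted form of the bound of Beck and Montgomery. The use of
two radii in ratio $2$ is due to Montgomery (\cite{Mon94}).

\begin{theorem}
\label{th:fourier}There are constants $r_0\in(0,1)$ and $c'>0$ with the following
property. Let $\lambda$ be Lebesgue measure on a unit square. Let $\nu$ be a
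measure on at most $n$ points, $n\geq1$, all within distance $10$ of the center
of the square. Then some disk $B$ with radius in $\{r_0,1,2\}$ satisfies
$|\lambda(B)-\nu(B)|\geq c'n^{-3/4}$.
\end{theorem}

\begin{proof}
The indicator of the disk of radius $r$ about the origin has Fourier transform
$\chi_r(\xi)=2\pi rJ_1(r|\xi|)/|\xi|$, where
\[
J_1(x)=\sqrt{2/(\pi x)}\,\cos(x-3\pi/4)+O(x^{-3/2}).
\]
The functions $\cos(x-3\pi/4)$ and $\cos(2x-3\pi/4)$ have no common zero. So
$\chi_1^2+\chi_2^2=\Omega(|\xi|^{-3})$ outside some fixed disk. Choose $r_0$ so
small that $\chi_{r_0}$ is positive on the closure of that disk. With
$\sigma=\lambda-\nu$, Plancherel's identity gives
\begin{equation}
\sum_{r\in\{r_0,1,2\}}\int_{\R^2}\sigma(B(p,r))^2\,dp=\Omega(I),\qquad
I=\int_{\R^2}\frac{|\hat\sigma(\xi)|^2}{(1+|\xi|)^3}\,d\xi. \label{eq:planch}
\end{equation}

Divide the square into $L^2$ equal squares, where $L=\lceil\sqrt{2n}\,\rceil$. At
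least half of them have no point of $\nu$ in their interior. Put a rescaled copy
of a fixed smooth nonnegative bump of height one inside each of these, and let
$\psi$ be the sum. Then $\int\psi\,d\sigma=\Omega(1)$, $\|\psi\|_{L^2}=O(1)$ and
$\|\psi\|_{H^2}=O(L^2)$. By interpolation, $\|\psi\|_{H^{3/2}}=O(L^{3/2})$. The
Cauchy--Schwarz inequality gives
$\int\psi\,d\sigma=O(\|\psi\|_{H^{3/2}}\sqrt I)$, so $I=\Omega(n^{-3/2})$.

The integrands on the left of (\ref{eq:planch}) vanish when $p$ is farther than
$12$ from the center of the square. Hence one of them is $\Omega(n^{-3/2})$ at
some point $p$.
\end{proof}

\end{document}
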